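\documentclass[leqno,12pt]{article}

\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lim}{Lim}
\newcommand{\QED}{\begin{flushright} QED \end{flushright}}

\begin{document}
\title{A short proof that good strategies form a strong and safe $\varepsilon$-equilibrium in a repeated 3-player dilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf JEL classification}\\ C72, C73

\vspace{3mm}

{\bf Key-words : }repeated game, strong Nash equilibrium, Smale's good strategies, approachability.

\vspace{3mm}

{\bf Abstract : }
We consider an infinitely repeated symmetric 3-player game in which each player either invests or does not. Within a stage, an investor earns less than a non-investor, and the total payoff grows with the number of investors. Kufel, Plaskacz and Zwierzchowska defined $\varepsilon$-good strategies, which depend only on the average payoffs. They proved that, for a common $\varepsilon>0$, these strategies lead to cooperation from every initial point and form a safe and strong $\varepsilon$-Nash equilibrium for Banach limit payoffs. We give a short proof of this result, with the same strategies and the same constants. It uses one induction on arithmetic means and the observation that all good players compare their payoffs with the same thresholds. Neither Blackwell's theorem nor a Lyapunov function is needed.

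\vspace{3mm}

\section{Introduction}\label{intro}

In a social dilemma, cooperation is good for the group and costly for the individual. The Prisoner's Dilemma is the basic example, and repeating the game is the usual way to make cooperation rational. Smale \cite{smale} showed that two players need very little information for this. His \textit{good strategies} use only the average of the past payoffs. Two such strategies lead to cooperation, and each of them protects its user against exploitation.

Kufel, Plaskacz and Zwierzchowska \cite{kpz} extended the construction to a symmetric 3-player dilemma. Their $\varepsilon$-good strategies, used with a common $\varepsilon$, form an approximate equilibrium that is strong in the sense of Aumann \cite{aum}: it withstands deviations by coalitions. The equilibrium is also safe. In the long run a loyal player obtains at least the payoff of general defection, and no opponent is ahead of him by more than $\varepsilon$.

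The proof in \cite{kpz} uses Blackwell's approachability theorem \cite{black} and a Lyapunov type theorem for multivalued maps, which is proved in an appendix. The latter theorem is applied twice to a planar projection of the dynamics, after a case analysis of the regions in which the players cooperate.

We prove the same theorems without these tools. The proof rests on three observations.
\begin{enumerate}
\item If the next payoff lies in a convex set whenever the current mean does not, then the $n$-th mean is within $O(1/n)$ of that set. This is a direct induction.
\item All good players compare their average payoffs with the same thresholds. Hence, of two good players, the richer one never earns more in the next stage, and the first observation applies to each pair separately.
\item The bound for a single deviator follows by adding the safety bounds of the two loyal players. It needs no dynamical argument of its own.
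\end{enumerate}

The closest earlier method is that of Akin \cite{akin} for two players. The first observation is a variant of his Lemma 2.3, which gives the rate $1/n$ for half-planes, and of his Corollary 2.6, which treats closed convex sets. Rates of order $1/n$ in approachability are also studied in \cite{mp}. Our proof of convergence keeps the plan of \cite{kpz}: the means approach the diagonal, and near the middle part of the diagonal everybody cooperates. For two players this plan appears in \cite[Thm. 3.6]{akin}, a version of a result of Smale.

Strategies of Smale's type for any number of players were studied by Behrstock, Bena\"im and Hirsch \cite{bbh} and by Akin, Plaskacz and Zwierzchowska \cite{apz}. Adding up the constraints enforced by the loyal players is also the method of \cite[Thm. 4.5]{apz}. Both papers deal with other strategies than those of \cite{kpz}. In \cite{bbh} the strategies are randomized, and in \cite{apz} a player compares his payoff with the population mean only. We know of no earlier proof of the theorems of \cite{kpz} other than the original one.

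Section \ref{sec:pre} contains the first observation and the definition of the payoff in the repeated game. In Section \ref{sec:main} we describe the model and prove the following properties of the average payoffs $\bar{x}_n=(\bar{x}^1_n,\bar{x}^2_n,\bar{x}^3_n)$. Here $S$ is the convex hull of the stage payoffs, $p_3$ is the payoff of general cooperation and $r_0$ is the payoff of general defection. If all players use $\varepsilon$-good strategies, then
\begin{equation}\label{war1}
\lim_{n\to\infty}\bar{x}_n=(p_3,p_3,p_3).
\end{equation}
If players 1 and 2 use them, then
\begin{equation}\label{war2}
\limsup_{n\to\infty}\bar{x}^3_n\leq p_3+\tfrac{2}{3}\varepsilon.
\end{equation}
If player 1 uses his $\varepsilon$-good strategy, then
\begin{gather}
\limsup_{n\to\infty}(\bar{x}^2_n+\bar{x}^3_n)\leq 2p_3,\label{war3}\\
\liminf_{n\to\infty}\bar{x}^1_n\geq r_0,\label{war4}\\
\lim_{n\to\infty}\dist\bigl(\bar{x}_n,\{x\in S:\ x^2\leq x^1+\varepsilon,\ x^3\leq x^1+\varepsilon\}\bigr)=0.\label{war5}
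\end{gather}
Section \ref{sec:end} comments on what the argument uses.

\section{Preliminaries}\label{sec:pre}

\subsection{An approachability result}

Subscripts denote stages and superscripts denote coordinates. Distances are measured in the maximum norm. For a sequence $(x_n)$ we write $\bar{x}_n=\frac1n(x_1+\dots+x_n)$.

\begin{Proposition}\label{mean}
Let $S\subset\mathbb{R}^m$ be a convex set of finite diameter $d$, and let $K\subset S$ be nonempty and convex, not necessarily closed. If a sequence $(x_n)$ in $S$ satisfies
\[
\bar{x}_n\notin K\ \Rightarrow\ x_{n+1}\in K\qquad\mbox{for every } n\geq 1,
\]
then $\dist(\bar{x}_n,K)\leq d/n$ for every $n\geq1$.
\end{Proposition}

{\bf Proof : }
We show by induction that
\[
x_1+\dots+x_n=(n-1)y_n+z_n\qquad\mbox{for some } y_n\in K,\ z_n\in S.
\]
For $n=1$ take $z_1=x_1$ and any $y_1\in K$. If $\bar{x}_n\in K$, take $y_{n+1}=\bar{x}_n$ and $z_{n+1}=x_{n+1}$. Otherwise $x_{n+1}\in K$, and we take $y_{n+1}=\frac{n-1}{n}y_n+\frac1n x_{n+1}\in K$ and $z_{n+1}=z_n$. This completes the induction. The vector $\bar{x}_n-y_n=\frac1n(z_n-y_n)$ has norm at most $d/n$.
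\QED

\subsection{Payoff in the repeated game}

As in \cite{kpz}, the payoff of player $i$ in the repeated game is $\Lim\bar{x}^i_n$, where $\Lim$ is a fixed Banach limit (see \cite{conway}). We use only that $\Lim$ is a linear functional on bounded real sequences such that
\begin{equation}\label{banach}
\liminf_{n\to\infty}a_n\leq\Lim a_n\leq\limsup_{n\to\infty}a_n.
\end{equation}
A strategy profile is a \textit{strong $\varepsilon$-Nash equilibrium} if no nonempty coalition has a deviation that raises the payoff of each of its members by more than $\varepsilon$.

\section{The model and main results}\label{sec:main}

Each of three players either invests ($I$, cooperation) or does not invest ($NI$, defection). The payoffs are given by the table
\[
\begin{array}{l|cccc}
\mbox{number of investors} & 0 & 1 & 2 & 3\\ \hline
\mbox{payoff of an investor} & - & p_1 & p_2 & p_3\\
\mbox{payoff of a non-investor} & r_0 & r_1 & r_2 & -
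\end{array}
\]
Throughout the section we assume that
\begin{gather}
p_1<r_1,\qquad p_2<r_2,\label{cost}\\
3r_0<p_1+2r_1<2p_2+r_2<3p_3.\label{total}
\end{gather}
The hypotheses of \cite{kpz} include (\ref{total}), $p_1<r_0<r_1$ and $p_2<r_2$, so every game considered there is covered.

Let $G:\{I,NI\}^3\to\mathbb{R}^3$ be the vector payoff function. Denote by $S$ the convex hull of its values and by $d$ the diameter of $S$. Put $B=G(I,I,I)=(p_3,p_3,p_3)$ and
\[
\sigma(x)=x^1+x^2+x^3,\qquad M(x)=\max\{x^1,x^2,x^3\}.
\]
By (\ref{total}),
\begin{equation}\label{sum}
3r_0\leq\sigma(x)\leq 3p_3\qquad\mbox{for } x\in S.
\end{equation}

A strategy of player $i$ is a map $s_i:S\to\{I,NI\}$. A profile $s=(s_1,s_2,s_3)$ and an initial point $x_1\in S$ generate the stage payoffs
\[
x_{n+1}=G(s(\bar{x}_n)),\qquad n\geq 1.
\]
Fix $\varepsilon>0$. The \textit{$\varepsilon$-good strategy} $s_i^\varepsilon$ of \cite{kpz} prescribes $I$ on the set
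\begin{equation}\label{good}
V_i=\{x\in S:\ x^i>x^j-\varepsilon,\ \ x^i>x^k-\varepsilon,\ \ x^i\geq r_0,\ \ x^j+x^k\leq 2p_3\},
\end{equation}
where $\{i,j,k\}=\{1,2,3\}$, and $NI$ on $S\setminus V_i$. The set $V_i$ is convex, since it is cut out of $S$ by linear inequalities.

The next four statements are the main results of \cite{kpz}, with the same numbering. The first one concerns three loyal players.

\begin{Theorem}\label{all}
For the profile $(s_1^\varepsilon,s_2^\varepsilon,s_3^\varepsilon)$ and every $x_1\in S$,
\[
\lim_{n\to\infty}\bar{x}_n=B.
\]
\end{Theorem}

The second one bounds the gain of a single deviator.

\begin{Theorem}\label{one}
For the profile $(s_1^\varepsilon,s_2^\varepsilon,s_3)$, where $s_3$ is arbitrary, and every $x_1\in S$,
\[
\limsup_{n\to\infty}\bar{x}^3_n\leq p_3+\tfrac23\varepsilon.
\]
\end{Theorem}

The third one says what a loyal player can enforce alone.

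\begin{Theorem}\label{two}
For the profile $(s_1^\varepsilon,s_2,s_3)$, where $s_2$, $s_3$ are arbitrary, and every $x_1\in S$,
\[
\liminf_{n\to\infty}\bar{x}^1_n\geq r_0,\qquad
\limsup_{n\to\infty}(\bar{x}^2_n+\bar{x}^3_n)\leq 2p_3,\qquad
\lim_{n\to\infty}\dist(\bar{x}_n,V_1)=0.
\]
\end{Theorem}

We call a profile \textit{safe} if, whatever the opponents do, a player who follows it has payoff at least $r_0$, and no opponent's payoff exceeds his by more than $\varepsilon$.

\begin{Corollary}\label{equil}
For every $x_1\in S$, the profile $(s_1^\varepsilon,s_2^\varepsilon,s_3^\varepsilon)$ has properties (\ref{war1})--(\ref{war5}) and is a safe and strong $\varepsilon$-Nash equilibrium for the payoffs $\Lim\bar{x}^i_n$.
\end{Corollary}

The proofs use two properties of good strategies. If a player invests, then so does everybody who is at least as rich. A richest player always invests. The second property is also contained in \cite[Prop. 3.5]{kpz}.

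\begin{Proposition}\label{order}
Let $x\in S$ and $i,j\in\{1,2,3\}$.
\begin{enumerate}
\item[(a)] If $x\in V_j$ and $x^i\geq x^j$, then $x\in V_i$.
\item[(b)] If $x^i=M(x)$, then $x\in V_i$.
\end{enumerate}
\end{Proposition}

{\bf Proof : }
By (\ref{good}), $x\in V_i$ if and only if
\begin{equation}\label{thr}
x^i>M(x)-\varepsilon,\qquad x^i\geq r_0,\qquad x^i\geq\sigma(x)-2p_3.
\end{equation}
The right-hand sides do not depend on $i$, which gives (a). By (\ref{sum}), the last two of them are at most $\frac13\sigma(x)\leq M(x)$, which gives (b).
\QED

We begin with Theorem \ref{two}.

{\bf Proof : }
If $\bar{x}_n\notin V_1$, then player 1 does not invest at stage $n+1$. By (\ref{cost}) nobody earns more than he does at that stage, so $x_{n+1}\in V_1$ by Proposition \ref{order}(b). The convex set $V_1$ is nonempty, as it contains $B$. Hence Proposition \ref{mean} gives $\dist(\bar{x}_n,V_1)\leq d/n$. By (\ref{good}), it follows that
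\begin{equation}\label{rate}
\bar{x}^1_n\geq r_0-\frac dn,\qquad
\bar{x}^2_n+\bar{x}^3_n\leq 2p_3+\frac{2d}{n},\qquad
\bar{x}^j_n-\bar{x}^1_n\leq\varepsilon+\frac{2d}{n}\quad(j=2,3).
\end{equation}
It remains to let $n\to\infty$.
\QED

Next we prove Theorem \ref{all}.

{\bf Proof : }
Fix $i\neq j$ and consider the convex set $K=\{x\in S:\ x^i\leq x^j\}$, which contains $B$. Suppose that $\bar{x}_n\notin K$. By Proposition \ref{order}(a), if player $j$ invests at stage $n+1$, then so does player $i$. Hence $x_{n+1}\in K$ by (\ref{cost}). Proposition \ref{mean} gives $\bar{x}^i_n-\bar{x}^j_n\leq 2d/n$. This holds for all pairs $i\neq j$, so the bounded sequence $(\bar{x}_n)$ has an accumulation point of the form $(t,t,t)$.

We claim that some $\bar{x}_T$ lies in $V=V_1\cap V_2\cap V_3$. Suppose not. By Proposition \ref{order}(b), exactly one or two players then invest at every stage $n\geq2$, so that $p_1+2r_1\leq\sigma(x_n)\leq 2p_2+r_2$. Averaging, we find that $3t$ obeys the same bounds, and (\ref{total}) gives $r_0<t<p_3$. Therefore all inequalities (\ref{thr}) hold strictly at $(t,t,t)$, for every $i$. They also hold at every $\bar{x}_n$ close enough to this point, which is a contradiction.

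The set $V$ is convex and contains $B$. If $\bar{x}_n\in V$, then $x_{n+1}=B$ and so $\bar{x}_{n+1}\in V$. Thus $x_n=B$ for all $n>T$, and $\bar{x}_n\to B$.
\QED

Finally we prove Theorem \ref{one}.

{\bf Proof : }
The last estimate in (\ref{rate}) holds for player 1 and, by symmetry, for player 2. Together with (\ref{sum}) it gives
\[
3\bar{x}^3_n=\sigma(\bar{x}_n)+(\bar{x}^3_n-\bar{x}^1_n)+(\bar{x}^3_n-\bar{x}^2_n)\leq 3p_3+2\varepsilon+\frac{4d}{n}.
\]
We divide by 3 and let $n\to\infty$.
\QED

Corollary \ref{equil} now follows.

{\bf Proof : }
The three theorems give (\ref{war1})--(\ref{war5}), because the set in (\ref{war5}) contains $V_1$. We pass to Banach limits by (\ref{banach}) and use the symmetry of the game. If nobody deviates, each player obtains $p_3$. One deviator obtains at most $p_3+\frac23\varepsilon$. Two deviators obtain at most $2p_3$ in total, and three obtain at most $3p_3$ in total by (\ref{sum}). In the last two cases some deviator gains nothing. Hence the profile is a strong $\varepsilon$-Nash equilibrium. It is safe by the first and the last estimate in (\ref{rate}).
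\QED

{\bf Remark.} The proofs of Theorems \ref{one} and \ref{two} make no use of the way the deviators choose their actions. Their estimates hold along every play, so they cover history-dependent and random deviations. For the limit statements this was noted in \cite{kpz}.

\section{Concluding remarks}\label{sec:end}

The proof uses two features of the stage game. Investors earn less than non-investors in the same stage, and the total payoff of partial cooperation lies strictly between those of general defection and general cooperation. Positivity and monotonicity of the individual payoffs, assumed in \cite{kpz}, play no role. The further hypothesis $p_1+r_1<2p_3$ made there holds automatically, since (\ref{cost}) and (\ref{total}) give $p_1+r_1<\frac23(p_1+2r_1)<2p_3$.

The only approachability result needed is Proposition \ref{mean}, applied to the sets $V_i$ and $\{x\in S:\ x^i\leq x^j\}$. It also makes the guarantees of a loyal player explicit at every finite horizon. By (\ref{rate}), the error after $n$ stages is at most $2d/n$, independently of $\varepsilon$, of the initial point and of the opponents' play.

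\end{document}
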